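# Marginal Invariance of Distance Dependent Chinese Restaurant Processes at Fixed Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a distance dependent Chinese restaurant process (CRP) with given distances is marginally invariant. Blei and Frazier (2011) found the decay functions that are invariant for all distances at once, which leaves the question open for a particular model. For arbitrary fixed distances, we show that invariance holds exactly when the partition is distributed as a collection of independent traditional CRPs. We then classify the link probabilities that achieve this, up to an exceptional set of at most 75 customers in each connected group. Besides the sequential construction there is one family of unbounded size, in which customers link both forward and backward. It exists only at concentration $1/2$. As an application, we prove that a random-measure model whose partitions are all distance dependent CRPs induces the partitions of independent Dirichlet processes. This holds even if the distances, decay function and scaling parameter are chosen anew for each sample.

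## 1 Introduction

The Chinese restaurant process (CRP) is the distribution on partitions induced by sampling from a Dirichlet process (Ferguson, 1973; Pitman, 2006). It is *marginally invariant*: seating a customer and then ignoring him has the same effect on the others as never admitting him. A prior with this property can be used without knowing which data points went unobserved.

Blei and Frazier (2011) introduced the *distance dependent CRP* to cluster data arranged in time, in space or on a network. Each customer $i$ links to a customer $j$ with probability proportional to a decay function $f(d_{ij})$ of their distance, or to himself with probability proportional to $\alpha$. The tables are the connected components of the links.

Their main theoretical result, Corollaries 1 and 2 of their appendix, concerns marginal invariance. A decay function is invariant for *all* sequential distances if and only if $f(d)=a1[d\in A]$ with $a>0$ and $A\in\{\emptyset,\{0\},\mathbb R\}$. It is invariant for *all* distances if and only if $f=0$. The proofs use specially chosen distances, so they do not decide whether the model on a given network or set of locations is invariant.

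In this paper, we fix the distances and make no assumption on them. We prove three results.

1. The model is marginally invariant if and only if its partition is distributed as independent traditional CRPs (Theorem 1).
2. The links need not be those of the traditional CRP. Suppose each customer gives weight $1$ to himself and to each earlier customer, and weight $1/2$ to each later one. The partition is then exactly a CRP with concentration $1/2$, at every sample size. Up to a modification of one customer, this is the only way for more than 75 customers of a connected invariant model to take part in two-way links (Theorem 2).
3. Random-measure models and distance dependent CRPs share only the independent traditional CRPs, even when every parameter of the distance dependent CRP may depend on the sample (Theorem 3).

The proofs rest on writing the distance dependent CRP as a product partition model. Invariance then becomes a system of polynomial equations in the link weights. Most of our work goes into solving this system, using only the equations that involve at most four customers.

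**Related work.** The closest result is that of Blei and Frazier (2011). We borrow their device of deleting one customer out of three, and the special weight $1/\sqrt2$ in Corollary 1 already appears in their calculations. Later accounts record that distance dependent priors generally lack invariance (Gershman et al., 2015; Foti and Williamson, 2015). We know of no earlier characterization at fixed distances.

Product partition models are due to Hartigan (1990). For exchangeable partitions, consistency of a product form with fixed weights forces the traditional CRP. This is contained in a theorem of Kerov; see Gnedin and Pitman (2006, Lemma 2 and Corollary 4). Our Proposition 1 is a non-exchangeable version of their calculation.

The links of a distance dependent CRP form a random mapping, and factorization over components is standard in that subject (Pitman, 2006). Weighting forward and backward links differently is a familiar idea in tree enumeration (Eğecioğlu and Remmel, 1986; Gessel and Seo, 2006). The concentration $1/2$ also governs the limiting component sizes of a uniform random mapping (Aldous, 1985). Our proofs use none of these results.

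Section 2 sets up the product form. Section 3 states the characterization, and Section 4 applies it to random-measure models. Section 5 describes what remains open. The proofs are in the appendices.

## 2 Distance dependent CRPs in product form

Let $V$ be a finite or countable set of customers. Define the *weights* $w_{ii}=1$ and $w_{ij}=f(d_{ij})/\alpha$ for $j\ne i$. We allow the off-diagonal weights to be any finite non-negative numbers.

When the customers present form a finite set $S\subseteq V$, each $i\in S$ independently chooses $c_i=j\in S$ with probability proportional to $w_{ij}$. Let $P_S$ be the distribution of the partition of $S$ into connected components. The model is *marginally invariant on $U\subseteq V$* if the restriction of $P_T$ to $S$ is $P_S$ for all finite $S\subseteq T\subseteq U$. We omit $U$ when $U=V$. We write $S+k$ and $S-k$ for adding and removing a customer.

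**The product form.** For a nonempty finite set $B$, define its *cohesion* $C(B)$ as the sum of $\prod_{i\in B}w_{ic_i}$ over all maps $c:B\to B$ with a connected graph. A map on $S$ with a given partition $\pi$ amounts to a connected map on each block. Therefore

$$
P_S(\pi)=\frac1{Z_S}\prod_{B\in\pi}C(B),\qquad
Z_S=\prod_{i\in S}\sum_{j\in S}w_{ij}=\sum_\pi\prod_{B\in\pi}C(B). \tag{1}
$$

The cohesions do not depend on $S$. Singletons have cohesion $1$, and a pair has cohesion

$$
u_{ij}=(1+w_{ij})(1+w_{ji})-1 .
$$

**The traditional CRP.** The CRP with concentration $1/u$ also has a product form. Its cohesions are $(|B|-1)!\,u^{|B|-1}$, and its normalizing constant on $n$ customers is

$$
z_n(u)=(1+u)(1+2u)\cdots(1+(n-1)u).
$$

**Groups.** Join $i$ and $j$ when $u_{ij}>0$, and call the connected components of this graph *groups*. No link crosses between groups, and different groups are seated independently. Thus a model is marginally invariant exactly when it is so on each group. Distinct customers $i,j$ form a *two-way pair* if $w_{ij}w_{ji}>0$.

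**Ladders.** A *plain ladder* is a set $H$ of customers with a linear order $\prec$ such that

$$
w_{ij}=\begin{cases}1&\text{if } j\prec i,\\ 1/2&\text{if } j\succ i.\end{cases}
$$

For example, take the exponential decay $f(d)=2^{-d}$ and $\alpha=1/2$, with distance $1$ to every earlier customer and $2$ to every later one.

A *capped ladder* consists of a plain ladder $H$ and one more customer $k$. For some nonempty proper initial segment $I$ of $H$, its remaining weights are

$$
(w_{ki},w_{ik})=\begin{cases}(2,\,0)&\text{if } i\in I,\\ (1,\,1/2)&\text{if } i\in H\setminus I.\end{cases}
$$

A *ladder* is a set of either kind.

## 3 Marginal invariance

We first identify the distributions on partitions that an invariant model can have.

**Theorem 1.** *For any fixed weights, the following are equivalent.*

*(a) The model is marginally invariant.*

*(b) The probability that two given customers share a table does not depend on which other customers are present.*

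*(c) Each group $G$ has a number $u>0$ such that every finite $S\subseteq G$ satisfies*

$$
\prod_{i\in S}\sum_{j\in S}w_{ij}=z_{|S|}(u). \tag{2}
$$

*(d) Each group $G$ has a number $u>0$ such that $P_S$ is the traditional CRP with concentration $1/u$ for every finite $S\subseteq G$.*

*If $V$ is finite, these are also equivalent to:*

*(e) For each $k\in V$, the restriction of $P_V$ to $V-k$ is $P_{V-k}$.*

Different weights can give the same distribution on partitions, so Theorem 1 does not yet say which distances are allowed. Our main result describes the solutions of Eq. (2).

**Theorem 2.** *A distance dependent CRP is marginally invariant if and only if each group has a number $u>0$ and a division into a core $K$ and a linearly ordered tail $L$, either possibly empty, with the following properties.*

*(i) If $j\in L$, and $i$ lies in $K$ or precedes $j$ in $L$, then $w_{ji}=u$ and $w_{ij}=0$.*

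*(ii) Either $K$ is a ladder and $u=2$, or $|K|\le75$ and Eq. (2) holds for all $S\subseteq K$.*

*The core may be taken to be the set of customers of the group who belong to a two-way pair. Moreover, a model that is marginally invariant on every set of at most 75 customers is marginally invariant.*

The bound 75 does not depend on the weights or on the number of customers. In particular, on 76 or more customers, plain ladders are the only invariant models in which every link is possible.

For the two kinds of distances most used in practice, the small cores can be listed as well.

**Corollary 1.** *(a) Suppose the weights are sequential, so that $w_{ij}=0$ for $j>i$. The model is marginally invariant if and only if, within each group, all $w_{ij}$ with $j<i$ are equal.*

*(b) Suppose the weights are symmetric. The model is marginally invariant if and only if each group has at most two customers, or has three customers and all off-diagonal weights equal to $1/\sqrt2$.*

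Thus a model based on Euclidean distances or an undirected network is never invariant once some group contains four customers.

The characterization of Blei and Frazier follows from this corollary. Let $f$ be non-increasing and invariant for all sequential distances, and suppose $f(d)>0$ for some $d>0$. Applying (a) with $(d_{21},d_{32},d_{31})=(0,d,d)$ and $(d,d,2d)$ gives $f(0)=f(d)=f(2d)$. By iteration, $f$ is constant on $[0,\infty)$. For general distances, applying (b) to four customers at mutual distance zero gives $f(0)=0$.

## 4 Random-measure models

A *random-measure model* draws a family $(\mathbb P_x)_{x\in\mathbb X}$ of probability measures on a standard Borel space. Given a finite list of covariates $x_{1:n}$, with repetitions allowed, it draws conditionally independent values $y_i\sim\mathbb P_{x_i}$ and clusters equal values. The dependent Dirichlet process of MacEachern (1999) is an example.

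These models are marginally invariant, and Blei and Frazier use this fact to separate them from distance dependent CRPs. That argument requires the weight $w_{ij}$ to stay the same when other customers are added. It does not cover a scaling parameter that varies with the sample size, nearest-neighbor distances, or the normalized weights of Dahl (2008). The next theorem permits any dependence on the sample.

**Theorem 3.** *For a random-measure model, the following are equivalent.*

*(a) For every finite list of covariates, the induced partition has the distribution of some distance dependent CRP. The weights may depend arbitrarily on the list.*

*(b) The set $\mathbb X$ divides into classes, each with a concentration $\theta\in(0,\infty]$, such that for every list the observations in each class are partitioned by an independent traditional CRP with that concentration. No cluster meets two classes. Here $\theta=\infty$ means that all clusters are singletons.*

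The partitions in (b) are those given by one independent Dirichlet process per class, with a nonatomic base measure. Two examples explain the form of the hypothesis.

**The product form is not enough.** Draw a Dirichlet process with probability $1-\varepsilon$ and a point mass with probability $\varepsilon\in(0,1)$. On each sample the partition has a product form, obtained from the CRP by increasing the cohesion of the whole sample. It does not satisfy (b). The proof of Theorem 3 must therefore use the links, and it does so through the last assertion of Theorem 2.

**Repeated covariates are needed.** Cut the real line at the points of a unit-rate Poisson process, and let $\mathbb P_x$ be the point mass at the left end of the interval containing $x$. For distinct covariates $x_1<\dots<x_n$, the partition is a distance dependent CRP. Its only nonzero off-diagonal weights are $w_{i,i-1}=1/(e^{x_i-x_{i-1}}-1)$. So the theorem would be false if (a) were required only for lists without repetitions.

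## 5 Discussion

We have characterized marginal invariance for a single distance dependent CRP. At the level of tables, only independent traditional CRPs occur. At the level of links, every large core is a ladder.

We have not listed the cores with at most 75 customers for general asymmetric distances. Theorem 2 describes them by finitely many explicit equations. The number 75 comes from a degree bound, and we do not expect it to be sharp. Appendix A.4 constructs a core of four customers that is not a ladder, so the largest such core has between 4 and 75 customers. Theorems 1 and 3 and Corollary 1 have no exceptional cases.

## Appendix A. A formal characterization at fixed distances

### A.1 Distributions on partitions

We start with the effect of deleting one customer. For a nonempty finite set $B$ and $k\notin B$, put

$$
\Delta_k(B)=C(B+k)-C(B)\sum_{i\in B}u_{ik}.
$$

This is zero when $B$ is a singleton.

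**Proposition 1.** *Let $S$ be finite and $k\notin S$. Let $\mu$ be the restriction of $P_{S+k}$ to $S$, and put $\Lambda=1+\sum_{i\in S}u_{ik}$. Then*

$$
Z_{S+k}\,\mu(\pi)=\Lambda\prod_{B\in\pi}C(B)+\sum_{B\in\pi}\Delta_k(B)\prod_{B'\in\pi,\,B'\ne B}C(B'). \tag{3}
$$

*Furthermore, $\mu=P_S$ if and only if $\Delta_k(B)=0$ for every nonempty $B\subseteq S$.*

*Proof.* A partition of $S+k$ restricts to $\pi$ when $k$ sits alone or is added to one block of $\pi$. Summing Eq. (1) over these possibilities gives Eq. (3).

If all $\Delta_k(B)$ vanish, then $\mu$ is proportional to $P_S$, and hence equal to it. Conversely, suppose $\mu=P_S$. The partition into singletons gives $Z_{S+k}=\Lambda Z_S$. The partition consisting of $B$ and singletons then gives $\Delta_k(B)=0$. ∎

Write $i\not\sim j$ for the event that $i$ and $j$ sit at different tables. When nobody else is present, it has probability $1/(1+u_{ij})$.

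**Proposition 2.** *Let $3\le m\le\infty$. Suppose $P_S(i\not\sim j)=1/(1+u_{ij})$ for all finite $S$ with $|S|\le m$ and all distinct $i,j\in S$. Then each group has a number $u>0$ such that Eq. (2) holds on its finite subsets of size at most $m$.*

*Proof.* For a triple $\{i,j,k\}$, the hypothesis says that deleting $k$ gives $P_{\{i,j\}}$. By Proposition 1,

$$
C(\{i,j,k\})=u_{ij}u_{ik}+u_{ij}u_{jk}.
$$

The left side is symmetric in the three customers. Comparing the three versions of the right side gives

$$
u_{ij}u_{ik}=u_{ij}u_{jk}=u_{ik}u_{jk}.
$$

If two of $u_{ij},u_{ik},u_{jk}$ are positive, all three are therefore equal. Since a group is connected, all of its pairs have a common cohesion $u>0$. For a group with one customer, choose any $u>0$.

We show by induction on $n=|S|\le m$ that subsets of the group satisfy $Z_S=z_n(u)$ and $C(S)=(n-1)!\,u^{n-1}$. This holds for $n\le2$. For larger $n$, take distinct $i,j\in S$. A partition that separates them has only proper subsets of $S$ as blocks, so its product of cohesions agrees with that of the CRP. The CRP separates two customers with probability $1/(1+u)$. Hence

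$$
Z_S\,P_S(i\not\sim j)=\frac{z_n(u)}{1+u},
$$

and the hypothesis gives $Z_S=z_n(u)$. Subtracting the contributions of all partitions with two or more blocks gives the value of $C(S)$. ∎

*Proof of Theorem 1.* Clearly (a) implies (b), and (b) implies (c) by Proposition 2.

The last expression in Eq. (1) determines $C(S)$ from $Z_S$ and the cohesions of proper subsets. By induction, (c) forces the cohesions of the CRP, which gives (d). Statement (d) implies (a) because the CRP is marginally invariant and the groups are seated independently.

Finally, let $V$ be finite. Then (a) implies (e). If (e) holds, Proposition 1 gives $\Delta_k(B)=0$ for all $k$ and all nonempty $B\subseteq V-k$. The same proposition lets us delete any customer from any subset, and repeated deletion gives (a). ∎

### A.2 Sequential and symmetric distances

The next calculation is the source of the ladder weights.

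**Proposition 3.** *Suppose linearly ordered customers have $w_{ij}=x$ for $j\prec i$ and $w_{ij}=y$ for $j\succ i$, where $x\ge y>0$. Put $u=x+y+xy$. Then Eq. (2) holds for three customers if and only if $xy=1/2$. It holds for both three and four customers if and only if $(x,y)=(1,1/2)$.*

*Proof.* Put $s=x+y$ and $p=xy$, so that $u=s+p$. For three customers, the row sums are $1+2y$, $1+s$ and $1+2x$. Thus

$$
Z_S-z_3(u)=(1+2s+4p)(1+s)-(1+s+p)(1+2s+2p)=p(1-2p).
$$

For four customers, the row sums are $1+3y$, $1+s+y$, $1+s+x$ and $1+3x$. Their product is $(1+3s+9p)(1+3s+2s^2+p)$. When $p=1/2$, this gives

$$
Z_S-z_4(u)=\left(\tfrac{33}4+21s+20s^2+6s^3\right)-\left(\tfrac{15}2+\tfrac{43}2s+20s^2+6s^3\right)=\frac{3-2s}4. \tag{4}
$$

The conditions $p=1/2$ and $s=3/2$ mean that $(x,y)=(1,1/2)$. ∎

*Proof of Corollary 1.* For sequential weights, $u_{ij}=w_{ij}$ when $j<i$. Eq. (2) for pairs therefore makes these weights equal within a group. Conversely, if they all equal $u$, the row sums on a subset are $1,1+u,1+2u,\dots$, and Eq. (2) holds.

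For symmetric weights, Eq. (2) for pairs says that all off-diagonal weights in a group equal $\sqrt{1+u}-1$. Now apply Proposition 3 with $x=y$, together with Theorem 1. ∎

### A.3 General distances

We first show that the conditions of Theorem 2 are sufficient.

**Proposition 4.** *If a group satisfies (i) and (ii) of Theorem 2, then Eq. (2) holds on all of its finite subsets.*

*Proof.* Let $S$ consist of $n$ customers of a plain ladder. The $m$th of them has row sum $m+(n-m)/2=(n+m)/2$. Hence

$$
Z_S=\frac{(2n)!}{2^n\,n!}=1\cdot3\cdots(2n-1)=z_n(2).
$$

Now add the extra customer $k$ of a capped ladder, and let $r=|S\cap I|$. The first $r$ row sums are unchanged, and the other $n-r$ each increase by $1/2$. The row sum of $k$ is $n+r+1$. Thus

$$
\frac{Z_{S+k}}{Z_S}=(n+r+1)\prod_{m=r+1}^n\frac{n+m+1}{n+m}=2n+1,
$$

and $Z_{S+k}=z_{n+1}(2)$. So Eq. (2) holds on subsets of the core in both cases of (ii).

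If $S$ meets the tail, let $j$ be its last tail customer. Nobody else in $S$ can link to $j$, and $j$ has row sum $1+(|S|-1)u$. Therefore $Z_S=(1+(|S|-1)u)Z_{S-j}$, and induction completes the proof. ∎

We turn to necessity. **In Propositions 5–9, all customers belong to one group $G$, and we assume Eq. (2) only for $|S|\le4$.** Put $Q=1+u$ and $z_n=z_n(u)$. The equation for pairs is

$$
(1+w_{ij})(1+w_{ji})=Q. \tag{5}
$$

In particular, all off-diagonal weights lie in $[0,u]$. We will use two special cases of the equation for triples.

First, let $i,j,k$ be distinct with $w_{ij}=0$, and put $a=w_{ki}$ and $b=w_{kj}$. By Eq. (5), the equation for this triple is

$$
\frac{Q}{1+a}\cdot\frac{1+2u+ub}{1+b}\cdot(1+a+b)=Q(1+2u).
$$

It simplifies to $b\,[u(1+b)-Qa]=0$. Therefore

$$
w_{ij}=0\ \text{ and }\ w_{kj}>0\quad\Longrightarrow\quad w_{ki}=\frac{u(1+w_{kj})}{Q}. \tag{6}
$$

Second, let $i,k,\ell$ be distinct with $w_{ki}=w_{\ell i}=a>0$, and put $s=w_{k\ell}+w_{\ell k}$. The row sums of $k$ and $\ell$ have product $Q+a(2+s+a)$. The row sum of $i$ is $(2Q-1-a)/(1+a)$. Equating the full product to $Q(2Q-1)$, simplifying, and dividing by $a$ gives

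$$
(2+s+a)(2Q-1-a)=2Q^2. \tag{7}
$$

In particular, $a$ determines $s$.

Write $i\lhd j$, and say that $j$ is *above* $i$, when $w_{ij}=0$. By Eq. (5), this is equivalent to $w_{ji}=u$. Two distinct customers are incomparable exactly when they form a two-way pair. Let $K$ be the set of customers who belong to a two-way pair, and let $L=G\setminus K$.

**Proposition 5.** *The relation $\lhd$ is a strict partial order with the following properties.*

*(a) Two distinct customers above a common customer are comparable.*

*(b) The set $K$ contains no chain $h\lhd i\lhd j$.*

*(c) The set $L$ is linearly ordered, and each of its members is above every member of $K$.*

*Proof.* The relation is irreflexive, and Eq. (5) makes it asymmetric. Suppose $k\lhd i\lhd j$. If $w_{kj}$ were positive, Eq. (6) would give $w_{ki}>0$. Hence $k\lhd j$, which proves transitivity.

(a) If $i\lhd k$ and $i\lhd\ell$, Eq. (7) applies with $a=u$ and gives $s=u$. By Eq. (5), $w_{k\ell}w_{\ell k}=u-s=0$.

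(b) Suppose $h\lhd i\lhd j$. Let $k\ne j$ be any customer not below $j$, so that $b=w_{kj}>0$. Applying Eq. (6) to $h\lhd j$ and to $i\lhd j$ gives

$$
w_{kh}=w_{ki}=a,\qquad a=u(1+b)/Q>0.
$$

Applying it to $h\lhd i$ gives $a=u(1+a)/Q$. Thus $a=u$, so $b=u$ and $j\lhd k$. Hence $j$ is comparable with every other customer, and $j\notin K$.

(c) Members of $L$ are comparable with all other customers. It remains to show that $j\in L$ and $j\lhd i$ imply $i\in L$. A third customer is either below $j$, and so below $i$, or above $j$, and so comparable with $i$ by (a). Thus $i\in L$. ∎

This gives property (i) of Theorem 2. The next proposition limits the number of different weights pointing to one customer. We eliminate variables to get a polynomial that vanishes at all these weights. To see that it is not the zero polynomial, we evaluate it at the inadmissible weight $-1$, where the equations factor.

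**Proposition 6.** *Suppose every two of the customers $1,2,3$ form a two-way pair. Then $w_{k1}$ takes at most 24 values as $k$ ranges over $G\setminus\{1,2,3\}$.*

*Proof.* For such a $k$, put $X_i=1+w_{ki}$ for $i=1,2,3$, so that $1+w_{ik}=Q/X_i$. After clearing denominators, Eq. (2) for $\{i,j,k\}$ states that

$$
F_{ij}=(X_i+X_j-1)(w_{ij}X_i+Q)(w_{ji}X_j+Q)-z_3X_iX_j \tag{8}
$$

vanishes. Let $r_i=\sum_{j\in\{1,2,3\}-i}w_{ij}$. Eq. (2) for $\{1,2,3,k\}$ states that

$$
F_{123}=(X_1+X_2+X_3-2)\prod_{i=1}^3(r_iX_i+Q)-z_4X_1X_2X_3
$$

vanishes. Regard these expressions as polynomials in $X_1,X_2,X_3$. Their coefficients do not depend on $k$, and each has degree at most two in each variable.

Set $X_1=0$. For $j=2,3$,

$$
F_{1j}(0,X_j)=Q(X_j-1)(w_{j1}X_j+Q).
$$

This has degree exactly two, and its set of roots is $A_j=\{1,-Q/w_{j1}\}$. Also,

$$
F_{123}(0,X_2,X_3)=Q(X_2+X_3-2)(r_2X_2+Q)(r_3X_3+Q).
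$$

On $A_2$, the factor $r_2X_2+Q$ takes the nonzero values $r_2+Q$ and $-Qw_{23}/w_{21}$. Likewise, $r_3X_3+Q$ does not vanish on $A_3$. So the only point of $A_2\times A_3$ at which $F_{123}(0,\cdot,\cdot)$ vanishes is $(1,1)$. At that point, Eq. (5) gives

$$
F_{23}(1,1)=(w_{23}+Q)(w_{32}+Q)-Q(Q+u)=-u\,w_{23}w_{32}\ne0.
$$

For a sufficiently small $\lambda\ne0$, the polynomial $E=F_{123}+\lambda F_{23}$ is therefore nonzero at all four points of $\{0\}\times A_2\times A_3$.

We now take Sylvester resultants. Let

$$
R_1(X_1,X_2)=\operatorname{Res}_{X_3}(F_{13},E),
$$

with formal degrees $2$ and $2$. This determinant has two rows of coefficients of each polynomial. Its degree is at most $8$ in $X_1$ and at most $4$ in $X_2$. Next let

$$
R(X_1)=\operatorname{Res}_{X_2}(F_{12},R_1),
$$

with formal degrees $2$ and $4$. It has four rows from $F_{12}$ and two from $R_1$, so its degree is at most $4\cdot2+2\cdot8=24$.

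A resultant vanishes when its two polynomials have a common root. Hence $R(1+w_{k1})=0$ for every $k$. On the other hand, the product formula for resultants gives

$$
R(0)=(Qw_{21})^4(Qw_{31})^4\prod_{\xi\in A_2}\prod_{\eta\in A_3}E(0,\xi,\eta)\ne0.
$$

So $R$ is a nonzero polynomial and has at most 24 roots. ∎

In a large core, some weight must therefore be repeated. Four occurrences are enough to produce a ladder.

**Proposition 7.** *Suppose $i\in K$ and four other customers $k\in K$ have the same weight $w_{ki}=a$. Then $u=2$, and $K$ contains a plain ladder of five customers.*

*Proof.* We may assume $a>0$. Indeed, if $a=0$, choose $i'$ forming a two-way pair with $i$. Then $i'\in K$, and $i'$ is not among the four. By Eq. (6), each of the four satisfies

$$
w_{i'k}=u(1+w_{i'i})/Q<u.
$$

By Eq. (5), they share a positive value of $w_{ki'}$, and we replace $i$ by $i'$.

By Eq. (7), the sum $s=w_{k\ell}+w_{\ell k}$ is the same for all pairs among the four. By Eq. (5), so is the product $u-s$. Every pair thus carries the same two weights $x\ge y$. If $y=0$, the four customers form a chain, contrary to Proposition 5(b). Hence $y>0$.

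We claim that the four can be ordered as in Proposition 3. If $x=y$, any order works. If $x>y$, direct each pair along its weight $x$ to obtain a tournament. A transitive triple has $Z_S=(1+2x)(1+s)(1+2y)$, and a cyclic triple has $Z_S=(1+s)^3$. These differ by $(1+s)(x-y)^2>0$. All triples have $Z_S=z_3$, so only one kind occurs. Some vertex has out-degree at least two, so a transitive triple occurs. The tournament is therefore transitive, which proves the claim.

Proposition 3 now gives $(x,y)=(1,1/2)$ and $u=2$. Eq. (7) becomes $(7/2+a)(5-a)=18$, so $a=1$ or $a=1/2$. By Eq. (5), we obtain a plain ladder by putting $i$ first if $a=1$ and last if $a=1/2$. ∎

Such a ladder constrains every other customer in the group.

**Proposition 8.** *Let $u=2$, let $H$ be a plain ladder with at least four customers, and let $k\notin H$.*

*(a) If $k\lhd i$ for some $i\in H$, then $i$ is the last member of $H$.*

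*(b) If $k$ is incomparable with every member of $H$, then $H+k$ is a plain ladder.*

*(c) If $I=\{i\in H:i\lhd k\}$ is nonempty, then it is an initial segment of $H$, and $(w_{ki},w_{ik})=(1,1/2)$ for all $i\in H\setminus I$.*

*Proof.* Put $X_i=1+w_{ki}\in[1,3]$. For $i\prec j$ in $H$, Eq. (8) gives $\Phi(X_i,X_j)=0$, where

$$
\Phi(X,Y)=(X+Y-1)(X+6)(Y+3)-30XY .
$$

Direct expansion gives

$$
\begin{aligned}
\Phi(v,v)&=(2v-3)(v-2)(v-3), &\qquad \Phi(1,Y)&=Y(7Y-9),\\
\Phi(X,\tfrac32)&=\tfrac92(X-\tfrac32)(X-2), & \Phi(\tfrac32,Y)&=\tfrac{15}2(Y-1)(Y-\tfrac32),\\
\Phi(X,2)&=5(X-2)(X-3), & \Phi(2,Y)&=8(Y-\tfrac32)(Y-2),\\
\Phi(X,3)&=6(X-3)(X-4), & \Phi(3,Y)&=9(Y-2)(Y-3).
\end{aligned}
$$

Take any four members of $H$, and let $i$ be the first. The values $X_j$ of the other three are roots of the quadratic $\Phi(X_i,\cdot)$, whose leading coefficient $X_i+6$ is nonzero. Two of them therefore share a value $v$. Then $\Phi(v,v)=0$, so $v\in\{3/2,2,3\}$. Since $\Phi(X_i,v)=0$ and $X_i\le3$, the left column gives $X_i\in\{3/2,2,3\}$. The right column puts the other three values in $\{1,3/2,2,3\}$.

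The four members were arbitrary, so every $X_i$ lies in $\{1,3/2,2,3\}$. By the right column, whenever $i\prec j$,

$$
(X_i,X_j)\in\left\{(3,3),\ (3,2),\ (2,2),\ (2,\tfrac32),\ (\tfrac32,\tfrac32),\ (\tfrac32,1)\right\}. \tag{9}
$$

Note that $k\lhd i$ means $X_i=1$, and $i\lhd k$ means $X_i=3$.

No pair in Eq. (9) begins with $1$, which proves (a). In case (b), the values are $2$ on a possibly empty initial segment and $3/2$ after it. Inserting $k$ after this segment gives a plain ladder, by Eq. (5). For (c), a value $3$ can be preceded only by $3$ and followed only by $3$ or $2$. ∎

**Proposition 9.** *If $|K|\ge76$, then $u=2$ and $K$ is a ladder.*

*Proof.* Let $M$ be the set of $\lhd$-minimal members of $K$. By Proposition 5(b), both $M$ and $K\setminus M$ are antichains, and each member of $K\setminus M$ is above some member of $M$. One of these antichains contains three customers, whom we call $1,2,3$.

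There are at least $73=3\cdot24+1$ other customers in $K$. By Proposition 6, four of them have the same weight $w_{k1}$. By Proposition 7, $u=2$ and $K$ contains a plain ladder of five customers. By Proposition 8(a), and because a plain ladder has no zero weights, its first four members lie in $M$.

The weights of a plain ladder determine its order, so a nested union of plain ladders is a plain ladder. We may therefore extend these four customers to a maximal plain ladder $H\subseteq M$. Since $M$ is an antichain, Proposition 8(b) forces $H=M$.

By Proposition 8(c), each $k\in K\setminus M$ is above a nonempty initial segment of $M$. Any two nonempty initial segments intersect. Two distinct members of $K\setminus M$ would thus be comparable by Proposition 5(a), which is impossible in an antichain. So either $K=M$ or $K=M+k$.

In the first case, $K$ is a plain ladder. In the second, $k$ forms a two-way pair with some member of $M$, so its initial segment is proper. Proposition 8(c) then shows that $K$ is a capped ladder. ∎

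We can now combine sufficiency and necessity.

*Proof of Theorem 2.* If every group satisfies (i) and (ii), the model is marginally invariant by Proposition 4 and Theorem 1.

Conversely, assume only that the model is marginally invariant on every set of at most 75 customers. By Proposition 2, each group satisfies Eq. (2) for $|S|\le75$. Define $K$ and $L$ as above. Proposition 5(c) gives (i). If $|K|\le75$, the second alternative in (ii) holds. Otherwise, Proposition 9 gives the first. This proves necessity. Together with sufficiency, it also proves the last assertion of the theorem. ∎

### A.4 A small core that is not a ladder

**Proposition 10.** *There is a marginally invariant model on four customers that has all weights positive and is not a ladder.*

*Proof.* For $t\in[1/\sqrt2,1]$, put $Q=(1+t)^2$ and $u=Q-1$. Let $s$ be the unique positive root of

$$
(2Q-1+ts)(1+s)-Q(2Q-1)=0. \tag{10}
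$$

It depends continuously on $t$. The left side equals $t^2(1-2t^2)\le0$ at $s=2t$ and is positive at $s=u$. Hence $2t\le s<u$. Since $s^2-4(u-s)=(s+2)^2-4Q\ge0$, there are positive numbers $x,y$ with sum $s$ and product $u-s$.

On $V=\mathbb Z/4\mathbb Z$, set $w_{i,i+1}=x$, $w_{i,i+2}=t$ and $w_{i,i+3}=y$. Eq. (2) holds for pairs. Every triple has

$$
Z_S=(1+x+t)(1+y+t)(1+s)=(2Q-1+ts)(1+s),
$$

so Eq. (2) holds for triples by Eq. (10).

It remains to make $Z_V-z_4(u)=(1+s+t)^4-z_4(u)$ vanish. At $t=1/\sqrt2$, we have $x=y=t$, and Eq. (4) gives the value $(3-2\sqrt2)/4>0$. At $t=1$, we have $s=\sqrt{37}-4$, and the value is

$$
(\sqrt{37}-2)^4-280<4.09^4-280<0.
$$

It therefore vanishes at some intermediate $t$, and the resulting model is invariant by Theorem 1. It has $w_{02}=w_{20}$, which cannot happen in a ladder. ∎

## Appendix B. Weights that depend on the sample

*Proof of Theorem 3.* If (b) holds, give each observation weight $1/\theta$ to every earlier observation in its class, and weight $0$ to all other observations. This proves (a).

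Now assume (a). We use two properties of random-measure models. Deleting an observation gives the distribution for the shorter list. Also, permuting observations with equal covariates leaves the distribution unchanged.

Fix a list of covariates. Extend it to a finite list, indexed by $V$, in which each covariate that occurs does so at least 149 times. By (a), the partition of $V$ has distribution $P_V$ for some weights $w$. Below, $C$ and $\Delta_k$ always refer to these weights. We will show that $w$ is marginally invariant.

For a given ground set, let $\pi_0$ be the partition into singletons. Let $\pi_B$ consist of $B$ and singletons, and let $\pi_{B,B'}$ consist of two disjoint sets $B,B'$ and singletons. By Eq. (1),

$$
C(B)=P_V(\pi_B)/P_V(\pi_0).
$$

The cohesions are therefore unchanged by permutations that preserve covariates, although the weights need not be.

Fix $k\in V$ and a nonempty $B\subseteq V-k$ with $|B|\le74$. There is a set $B'\subseteq V-k$, disjoint from $B$, with the same multiset of covariates. Some covariate-preserving permutation exchanges $B$ with $B'$ and fixes $k$. Thus $B$ and $B'$ have a common cohesion $c$, and $\Delta_k(B)$ and $\Delta_k(B')$ have a common value $\delta$.

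Let $\mu$ be the restriction of $P_V$ to $V-k$. By (a), it is a distance dependent CRP for some possibly different weights. It therefore has a product form, and so

$$
\mu(\pi_{B,B'})\,\mu(\pi_0)=\mu(\pi_B)\,\mu(\pi_{B'}).
$$

Substituting Eq. (3) gives

$$
(\Lambda c^2+2c\delta)\,\Lambda=(\Lambda c+\delta)^2,
$$

and hence $\delta=0$.

By Proposition 1, the weights $w$ are marginally invariant on every set of at most 75 customers. By Theorem 2, they are marginally invariant on $V$. By Theorem 1, $P_V$ consists of independent traditional CRPs on fixed groups. The same is then true of its restriction to the original list, which was arbitrary.

It remains to show that the groups and concentrations do not depend on the list. Let $q(x,x')$ be the probability that two different observations with covariates $x$ and $x'$ are equal. In any list, distinct observations $i,j$ belong to the same group exactly when $q(x_i,x_j)>0$. In that case $q(x_i,x_j)=1/(1+\theta)$, where $\theta$ is the concentration of the group.

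Considering lists of three covariates shows that "$x=x'$ or $q(x,x')>0$" is an equivalence relation on $\mathbb X$. The list $(x,x,x')$ shows that $q(x,x)=q(x,x')$ whenever the latter is positive. So $q$ has a constant value in $[0,1)$ on the pairs from each equivalence class. These classes satisfy (b), with $\theta=1/q-1$ when $q>0$ and $\theta=\infty$ when $q=0$. ∎
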